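# Optimal Powered Stochastic Optimization for Large-Scale Finite Sums: A Phase Transition Between Two Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Powered (Powerball) methods with coefficient $\gamma\in[0,1]$ measure gradients in the $\ell_{1+\gamma}$ norm, whose conjugate exponent is $p=1+1/\gamma$. The norm in which the losses are smooth is a separate choice. We determine, up to universal constants, the randomized oracle complexity of finding an $\varepsilon$-stationary point of an average of $n$ non-convex functions on $\mathbb R^d$, each $L$-smooth in $\ell_r$, for all $\gamma\in[0,1]$ and $r\in[2,\infty]$. With initial gap $\Delta$, the lower bound assumes $L\Delta\ge2\varepsilon^2$ and $\min\{d,\sqrt n\}\ge C\log^2(ndL\Delta/\varepsilon^2)$.

For $0<\gamma<1$ and $d\ge n$, there is a phase transition at $r=2p$. Strengthening smoothness from $\ell_p$ to $\ell_{2p}$ gains nothing, whereas every further strengthening lowers the exponent of $n$. The exponent falls from $1/(1+\gamma)$ to $(1+\gamma)/(1+3\gamma)$ at $r=\infty$. A variance-reduced method that alternates sparse and dense Powerball steps attains these rates. Under the Euclidean smoothness used by Yang (2023), the complexity is $\Theta(n+\sqrt n\,d^{(1-\gamma)/(1+\gamma)}L\Delta/\varepsilon^2)$.

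**Keywords:** Powerball function, variance reduction, oracle complexity, lower bounds, non-convex optimization

## 1. Introduction

Training a model on $n$ examples usually leads to the problem

$$\min_{w\in\mathbb R^d} f(w)=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

where the losses $f_i$ are smooth and possibly non-convex. Powered stochastic optimization applies the Powerball function $\sigma_\gamma(t)=\operatorname{sign}(t)|t|^\gamma$ to each coordinate of a gradient estimate. The result is a steepest descent direction for the $\ell_p$ norm, $p=1+1/\gamma$. The natural goal is therefore $\|\nabla f(w)\|_{1+\gamma}\le\varepsilon$.

Yang (2023) combined this direction with variance reduction. Two norms appear in that analysis: stationarity is measured in $\ell_{1+\gamma}$, while smoothness is Euclidean. Passing between them introduces the factor $d_\gamma=d^{(1-\gamma)/(1+\gamma)}$. In our normalization, the stated complexity is $O(n+L^2d_\gamma^2\varepsilon^{-4})$.

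We ask how far this bound can be improved, both under Euclidean smoothness and under smoothness in any $\ell_r$ with $r\ge2$. Increasing $r$ at fixed $L$ strengthens the assumption. One might expect the benefit to end at $r=p$, where the two norms are dual. It does stop there, but it resumes at $r=2p$.

### 1.1 Our Contributions

A query $(i,w)$ returns $f_i(w)$ and $\nabla f_i(w)$. Consider all instances with $f(0)-\inf f\le\Delta$ whose components are $L$-smooth in $\ell_r$. Let $\mathcal N$ be the least query budget with which a randomized algorithm outputs a point satisfying $\|\nabla f(w)\|_{1+\gamma}\le\varepsilon$, with probability at least $2/3$ on every instance. Queries and outputs are unrestricted. Put

$$\kappa=\frac{L\Delta}{\varepsilon^2},\qquad \nu=\frac1{\max\{1,\;1+2/p-4/r\}}\in[\tfrac12,1],\qquad \mu=\min\{d,n^\nu\},$$

$$\Gamma=\begin{cases}\sqrt n\;\mu^{1/2-1/r}\,d^{\,2/r-2/p},& r\le p,\\[2pt] \sqrt n\;\mu^{1/2-1/p},& r\ge p.\end{cases}\tag{2}$$

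- We give a truncated Powerball method with variance reduction and prove $\mathcal N=O(n+\Gamma\kappa)$ (Theorem 1).
- We prove $\mathcal N=\Omega(n+\Gamma\kappa)$ whenever $\kappa\ge2$ and $\mu\ge C\log^2(nd\kappa)$ (Theorem 2). The dimension may thus be far smaller than the number of queries.

All constants are universal. For $d\ge n$, formula (2) has three regimes.

| Smoothness norm $\ell_r$ | Coefficient $\Gamma$ of $L\Delta/\varepsilon^2$ |
|---|---|
| $2\le r\le p$ | $n^{1-1/r}\,d^{\,2/r-2/p}$ |
| $p\le r\le 2p$ | $n^{1-1/p}$ |
| $2p\le r\le\infty$ | $n^{(1-2/r)/(1+2/p-4/r)}$ |

Our main finding is the behavior for $r>p$: the plateau in the second row and the exponents in the third.

### 1.2 Notation

We write $q=1+\gamma$ and let $s$ be the conjugate of $r$, with $1/\infty=0$. Thus $1/q-1/s=1/r-1/p$. The vector $\operatorname{top}_m(v)$ keeps $m$ entries of $v$ of largest magnitude and sets the others to zero. The quantity $\|v\|_{q,m}=\|\operatorname{top}_m(v)\|_q$ is a norm. We set $[n]=\{1,\dots,n\}$ and $\sigma_0=\operatorname{sign}$. The letters $c,C$ denote positive universal constants that may change between occurrences.

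### 1.3 Organization of the Work

Section 2 reviews earlier results. Section 3 presents the algorithm, and Section 4 proves the lower bound. Section 5 compares the rates with existing ones, and Section 6 concludes.

## 2. Related Work

The Powerball method is due to Yuan et al. (2019), and its stochastic version to Zhou et al. (2020). For $\gamma=0$, variance reduction was studied by Chzhen and Schechtman (2023) and by Jiang et al. (2024). Our algorithm uses the recursive estimator of SARAH (Nguyen et al., 2017) and normalized steps as in SPIDER (Fang et al., 2018). Elibol et al. (2020) sparsify such an estimator to save computation. We keep the estimator dense and truncate the step, which reduces the accuracy that the estimator needs.

The closest lower bound is that of Peng et al. (2026). Improving on Zhou and Gu (2019), they prove $\Omega(n+\sqrt n\,\kappa)$ for individually smooth components when $p=r=2$ and the dimension is unrestricted. We borrow their idea of spreading a hidden sign vector over the components through weakly biased signs. Gates that vanish below a threshold were used by Carmon et al. (2020).

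For a single function, Zhou et al. (2026) prove $\Omega(\kappa)$ in dimension seven, and Ou et al. (2027) prove it up to logarithms in dimension six. Both nest hidden regions recursively. Our binary counter follows the same general principle. It needs polylogarithmic dimension, but it lets us charge $\Omega(n)$ queries per stage and scale its registers separately.

## 3. Powered Stochastic Optimization with Truncation

Suppose first that $r\ge p$. Estimating a gradient in $\|\cdot\|_{q,m}$ is cheaper than estimating it in $\|\cdot\|_q$, and is enough for a step on $m$ coordinates. Such steps stall only when the gradient is small or spread over many coordinates. In the latter case its $\ell_s$ norm is large, so one full-gradient step makes substantial progress. Algorithm 1 alternates between the two kinds of step.

---

**Algorithm 1** Truncated Powerball SARAH

**Input:** $\tilde w^0=0$, sparsity $m$, learning rate $\eta$, number of epochs $J$.

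**For** $j=0,\dots,J-1$:

1. Set $w_0=\tilde w^j$, $v_0=\nabla f(w_0)$ and $t=0$.
2. **While** $t<n$ and $\|v_t\|_{q,m}>\varepsilon/4$:
   - Set $w_{t+1}=w_t-\eta\,\sigma_\gamma(\operatorname{top}_m(v_t))/\|v_t\|_{q,m}^{\gamma}$.
   - Draw $i$ uniformly from $[n]$ and set $v_{t+1}=v_t+\nabla f_i(w_{t+1})-\nabla f_i(w_t)$.
   - Increase $t$ by one.
3. Compute $g=\nabla f(w_t)$. **If** $\|g\|_q\le\varepsilon$, **return** $w_t$.
4. Set $\tilde w^{j+1}=w_t-L^{-1}\|g\|_s^{2-s}\sigma_{s-1}(g)$.

**Return** $\tilde w^J$.

---

We take $m=d$ if $\mu=\min\{n,d\}$, and $m=\lceil n^\nu\rceil$ otherwise. The other parameters are

$$R=\sqrt n\,\min\{n,m\}^{1/2-1/p},\qquad \eta=\frac{\varepsilon}{400LR},\qquad \delta=\frac{n\eta\varepsilon}8,\qquad J=\Big\lceil\frac{2\Delta}\delta\Big\rceil .\tag{3}$$

**Remark 1:** For $r<p$, we run the algorithm with $\gamma$ replaced by $s-1$ and $\varepsilon$ replaced by $\varepsilon d^{1/p-1/r}$. This suffices because $\|g\|_q\le d^{1/r-1/p}\|g\|_s$.

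### 3.1 Convergence Analysis of Algorithm 1

**Assumption 1.** *Each $f_i$ is differentiable, and $\|\nabla f_i(w)-\nabla f_i(w')\|_s\le L\|w-w'\|_r$ for all $w,w'\in\mathbb R^d$.*

**Assumption 2.** *The initial gap satisfies $f(0)-\inf f\le\Delta$.*

Assumption 1 implies

$$f(w+h)\le f(w)+\nabla f(w)\cdot h+\tfrac L2\|h\|_r^2.\tag{4}$$

**Theorem 1.** *Let $\gamma\in[0,1]$ and $r\in[2,\infty]$. Under Assumptions 1 and 2, Algorithm 1, modified as in Remark 1 if $r<p$, makes $O(n+\Gamma\kappa)$ queries. Its output satisfies $\|\nabla f(w)\|_{1+\gamma}\le\varepsilon$ with probability at least $2/3$.*

**Proof** By Remark 1 and (2), it is enough to treat $r\ge p$. Then $s\le q\le2$.

*Estimation error.* Fix an epoch and condition on its starting point. Let $\tau\le n$ be the number of inner steps. Put $e_t=v_t-\nabla f(w_t)$ for $t\le\tau$, and $e_t=e_\tau$ afterwards. This is a martingale starting at zero. Its increments have $\ell_s$ norm at most $2L\eta$, and hence also $\ell_q$ and $\ell_2$ norms at most $2L\eta$. For $t\le n$, orthogonality of the increments gives

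$$\mathbb E\|e_t\|_{q,m}\le m^{1/q-1/2}\,\mathbb E\|e_t\|_2\le2L\eta\sqrt n\,m^{1/2-1/p}.$$

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_kX_k|^q\le2\sum_k\mathbb E|X_k|^q$ for real martingale differences and $1\le q\le2$. Applied to each coordinate, it gives $\mathbb E\|e_t\|_q\le4L\eta n^{1/q}$. Together the two bounds yield $\mathbb E\|e_t\|_{q,m}\le4L\eta R$. Since $e_\tau=e_n$, the variable

$$E=\|e_\tau\|_{q,m}+\frac1n\sum_{t<\tau}\|e_t\|_{q,m}$$

satisfies $\mathbb E[E]\le8L\eta R=\varepsilon/50$.

*Progress in an epoch.* We claim that an epoch which does not return satisfies

$$f(\tilde w^j)-f(\tilde w^{j+1})\ge\delta-n\eta E.\tag{5}$$

The direction $h=(w_t-w_{t+1})/\eta$ has at most $m$ nonzero entries. It also satisfies $\|h\|_r\le\|h\|_p=1$ and $v_t\cdot h=\|v_t\|_{q,m}>\varepsilon/4$. By (4) and $L\eta\le\varepsilon/4$,

$$f(w_t)-f(w_{t+1})\ge\eta\varepsilon/8-\eta\|e_t\|_{q,m}.$$

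Again by (4), step 4 decreases $f$ by at least $\|g\|_s^2/(2L)$. These facts give (5) if $\tau=n$. They also give it if $\|e_\tau\|_{q,m}>\varepsilon/4$, because then $n\eta\|e_\tau\|_{q,m}\ge\delta$.

In the remaining case, $\|g\|_{q,m}\le\varepsilon/2$ while $\|g\|_q>\varepsilon$. So $m<d$, which means that $\nu<1$ and $n^\nu\le m\le n$. The entries of $g$ outside its top $m$ have magnitude at most $(\varepsilon/2)m^{-1/q}$. Their $q$-th powers sum to at least $(\varepsilon/2)^q$. Therefore

$$\|g\|_s^s\ge(\varepsilon/2)^q\big((\varepsilon/2)m^{-1/q}\big)^{s-q},\qquad\text{that is,}\qquad \|g\|_s\ge\tfrac\varepsilon2\,m^{1/p-1/r}.$$

Moreover, $Rm^{2/p-2/r}=\sqrt n\,m^{1/(2\nu)}\ge n$. Hence step 4 decreases $f$ by at least $n\varepsilon^2/(8LR)\ge\delta$. This proves (5).

*Summation.* Let $E_j$ be the value of $E$ in epoch $j$, or zero if that epoch is not run. If no epoch returns, then $J\delta-n\eta\sum_jE_j\le\Delta\le J\delta/2$, so $\sum_jE_j\ge J\varepsilon/16$. By Markov's inequality, this has probability at most $16/50<1/3$. The number of queries is at most $4nJ=O(n+R\kappa)$, and $R\le\sqrt2\,\Gamma$. ■

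## 4. Lower Bounds for Powered Stochastic Optimization

The hard instance stores a table of secret keys, indexed by an address variable. Each key is shared among the components and costs $\Omega(n)$ queries to learn. A binary counter, common to all components, forces the algorithm to pay this cost at half of the addresses.

For $r>p$, we place the address on one coordinate and each key on $m$ coordinates. Descent then alternates between a long sparse move, which activates a new key, and a short dense move, which requires knowing it. These correspond to the two steps of Algorithm 1. In this section, $m$ denotes the key length and $v$ denotes a tree node.

### 4.1 The Hard Instance

Fix $\Lambda\ge1$ and integers $1\le K\le m\le2^{-16}n$. Set $m_0=m$ and $m_k=\lceil m/\min\{k^2,K\}\rceil$ for $1\le k\le K$. Then

$$\frac mK\le m_k\le m,\qquad m_k\ge \frac m{\max\{k,1\}^2},\qquad \sum_{k=0}^Km_k\le5m.\tag{6}$$

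The variables are an *address* $a\in\mathbb R$ and *registers* $y^k\in\mathbb R^{m_k}$, $0\le k\le K$. Define

$$A_k=2^{3k/4},\qquad D_k=2^{2k/3},\qquad \underline k=\max\{0,\lfloor3k/4\rfloor-3\}.$$

Let $W_0=0$ and $W_k=2W_{k-1}+3A_k$, so that $W_k\le16\cdot2^k$.

Fix a nondecreasing $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[1/4,\infty)$. Put

$$H(t)=t\,\psi(2t),\qquad \chi(t)=1-\psi(|t|-\tfrac18),\qquad \phi(t)=\Lambda\tanh(t/\Lambda).$$

The function $H$ is nondecreasing, vanishes for $t\le1/16$, and equals $t$ for $t\ge1/8$. The function $\chi$ equals $1$ for $|t|\le1/4$ and vanishes for $|t|\ge3/8$. We also use the universal constants

$$\bar c=2A_5\|\psi'\|_\infty,\qquad M=\frac{1+3\|\psi'\|_\infty(\bar c+4)}{\tanh(1/4)}.$$

**The counter.** Take a complete binary tree of height $K$ with root $\varnothing$. The left and right children of $v$ are $v0$ and $v1$. Number the leaves $j=0,\dots,2^K-1$ from left to right. The *spine* is the rightmost path from the root to a leaf.

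Each node $v$ of height $k$ has a *key* $u^v\in\{\pm1\}^{m_k}$. Its *overlap* and *gate* are

$$o_v=\frac1{m_k}\sum_{l=1}^{m_k}u^v_l\tanh y^k_l\in[-1,1],\qquad \theta_v=\psi(o_v).$$

For $k\ge1$, the *prerequisites* of $v$ are the nodes $v0,v01,v011,\dots$ of heights $k-1,\dots,\underline k$. Let $\pi_v$ be the product of their gates.

At leaf $j$, let $G_v=\Phi_j(a):=M(\log\cosh(a-j)-j)$. At a node of height $k\ge1$, let

$$\begin{aligned}P_v&=G_{v0}-A_k(1+o_v)\pi_v,\qquad Q_v=G_{v1}-W_{k-1}-2A_k,\\ G_v&=(1-\theta_v)P_v+\theta_vQ_v-A_kH(o_v).\end{aligned}\tag{7}$$

Once the prerequisite gates are open, the gradient of $P_v$ reveals $u^v$. Matching that key then switches from the left subtree to the right one. The part common to all components is

$$F^{\rm c}=G_\varnothing+\frac{\|y^0\|_2^2}{2m}+\sum_{k=1}^K\frac{A_k}{m_k}\sum_{l=1}^{m_k}\log\cosh y^k_l .$$

**The table.** Choose disjoint sets $I_1,\dots,I_m\subseteq[n]$ of size $B=\lfloor n/m\rfloor$. Put $\beta=2^8/\sqrt B\le1$ and $\rho=2n/(\beta Bm)\le\sqrt{n/m}$. Given signs $\omega_i^j\in\{\pm1\}$, define

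$$F_i=F^{\rm c}-\rho\sum_j\chi(a-j)\,\omega^j_i\,\phi(y^0_l)\qquad(i\in I_l),\tag{8}$$

and $F_i=F^{\rm c}$ for the remaining indices. Near any point, at most one term of the sum is nonzero. The average of the components is

$$F=F^{\rm c}-\sum_j\chi(a-j)\frac1m\sum_{l=1}^m\xi^j_l\,\phi(y^0_l),\qquad \xi^j_l=\frac2{\beta B}\sum_{i\in I_l}\omega^j_i .$$

Draw all keys uniformly and independently. Given the keys, draw the signs independently with $\mathbb E\,\omega_i^j=\beta u_l^j$ for $i\in I_l$. Finally, for each leaf $j$, condition on the event

$$1\le u^j_l\xi^j_l\le3\quad\text{for all }l\in[m].\tag{9}$$

The data of different nodes remain independent. Before conditioning, the variables in (9) are independent, with mean $2$ and variance at most $2^{-14}$. By Chebyshev's inequality, the event (9) for one leaf has probability at least $(1-2^{-14})^m\ge e^{-m/2^{13}}$.

### 4.2 Properties of the Hard Instance

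The first lemma shows that curvature does not accumulate over the levels of the counter.

**Lemma 1.** *We have $F(0)-\inf F\le C2^K$. Moreover, let a direction $h=(h_a,h^0,\dots,h^K)$ satisfy $|h_a|\le1$ and $\|h^k\|_2\le\sqrt{m_k}/D_k$ for all $k$. Then $|\nabla^2F^{\rm c}[h,h]|\le C$ everywhere.*

**Proof** Pointwise, $0\le\Phi_j-\Phi_{j+1}\le2M$. Let $j_-$ and $j_+$ be the first and last leaves below a node $v$ of height $k$. We show by induction that

$$\Phi_{j_+}-W_k\le G_v\le\Phi_{j_-}.\tag{10}$$

This is clear for leaves. If $j$ is the last leaf below $v0$, the induction hypothesis gives

$$\Phi_{j_-}\ge P_v\ge\Phi_j-W_{k-1}-2A_k\ge Q_v\ge\Phi_{j_+}-2W_{k-1}-2A_k .$$

Since $0\le H(o_v)\le1$, this proves (10). It also shows that

$$0\le P_v-Q_v\le C2^k.\tag{11}$$

By (10), $F(0)\le0$. Using also $|\xi_l^j\phi(t)|\le3|t|$, we get $F\ge-M2^K-W_K-9/2$. This bounds the gap.

Denote derivatives along $h$ by dots. At height $k$, each of $o_v$, $\theta_v$ and $H(o_v)$ has first derivative $O(D_k^{-1})$ and second derivative $O(D_k^{-2})$. Since $\sum_{l\ge\underline k}D_l^{-1}\le C2^{-k/2}$, we have $|\dot\pi_v|\le C2^{-k/2}$ and $|\ddot\pi_v|\le C2^{-k}$. Thus $A_k(1+o_v)\pi_v$ and $A_kH(o_v)$ have first derivatives $O(2^{k/4})$ and second derivatives $O(2^{-k/4})$.

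Write $H_v=H(o_v)$. Differentiating (7) gives

$$\begin{aligned}\dot G_v&=(1-\theta_v)\dot P_v+\theta_v\dot Q_v-\dot\theta_v(P_v-Q_v)-A_k\dot H_v,\\ \ddot G_v&=(1-\theta_v)\ddot P_v+\theta_v\ddot Q_v-2\dot\theta_v(\dot P_v-\dot Q_v)-\ddot\theta_v(P_v-Q_v)-A_k\ddot H_v.\end{aligned}$$

Let $\alpha_k$ and $\alpha_k'$ be the suprema of $|\dot G_v|$ and $|\ddot G_v|$ at height $k$. Both $\alpha_0$ and $\alpha'_0$ are at most $M$. By (11), $\alpha_k\le\alpha_{k-1}+C2^{k/3}$, so $\alpha_k\le C2^{k/3}$. Consequently,

$$\alpha'_k\le\alpha'_{k-1}+C\big(2^{-k/4}+2^{-2k/3}2^{k/3}+2^{-4k/3}2^k\big).$$

The increments are summable, so $\alpha'_K\le C$. The other terms of $F^{\rm c}$ contribute at most $1+\sum_kA_kD_k^{-2}\le C$. ■

The second lemma locates the points of small gradient.

**Lemma 2.** *Suppose that some node of the spine has overlap less than $1/4$. Then either $|\partial_aF|\ge1$, or $\|\nabla_{y^k}F\|_1\ge A_k/30$ for some $0\le k\le K$.*

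**Proof** Walk down from the root. At an internal node, go left if $o_v\le1/8$, go right if $o_v\ge1/4$, and stop otherwise.

Let $v$ be a visited node of height $k$. With the registers above level $k$ held fixed, (7) gives

$$G_\varnothing=G_v-\sum_{v'}A_{\operatorname{height}(v')}(1+o_{v'})\pi_{v'}+\text{constant},\tag{12}$$

where $v'$ ranges over the proper ancestors of $v$ at which the walk went left.

Suppose that such a $v'$ has a prerequisite of height $k$ other than $v$. Then the walk went left at a higher prerequisite of $v'$, so $\pi_{v'}=0$ for every value of $y^k$. Hence (12) depends on $y^k$ only through $o_v$, and $\nabla_{y^k}G_\varnothing=-c_v\nabla_{y^k}o_v$ for a scalar $c_v$.

Every $\pi_{v'}$ is nondecreasing in $o_v$. For internal $v$, it follows that

$$c_v\ge\psi'(o_v)(P_v-Q_v)+A_k(1-\theta_v)\pi_v+A_kH'(o_v),\tag{13}$$

and all three terms are nonnegative. A leaf is a prerequisite of at most one node, and that node has height at most $5$. So $0\le c_v\le\bar c$ when $v$ is a leaf.

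Write $z_l=u_l^vy_l^k$ and $t_l=\tanh z_l$. If $o_v\le1/4$, then at least $m_k/6$ indices have $t_l\le1/2$. For these indices,

$$1-t_l^2-t_l\ge\tfrac14,\qquad 1-t_l^2-z_l\ge\tfrac15.\tag{14}$$

The second inequality uses $z_l\le t_l$ when $z_l\le0$, and $z_l<0.55$ otherwise. We now distinguish three cases.

*Case 1: the walk stops at an internal node $v$.* Here $o_v<1/4$ and $H'(o_v)=1$, so $c_v\ge A_k$. For the indices in (14),

$$-u_l^v\,\partial_{y_l^k}F=\frac{c_v(1-t_l^2)-A_kt_l}{m_k}\ge\frac{A_k}{4m_k}.$$

Thus $\|\nabla_{y^k}F\|_1\ge A_k/24$.

*Case 2: the walk reaches a leaf with overlap at least $1/4$.* By the hypothesis, it went left somewhere. Let $v$ be the last node where it did, and let $k$ be the height of $v$. Then $o_v\le1/8$, $\theta_v=0$ and $\pi_v=1$. So (13) gives $c_v\ge A_k$, and the computation of Case 1 applies.

*Case 3: the walk reaches a leaf $j$ with overlap less than $1/4$.* If $|a-j|\le1/4$, then

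$$-u_l^j\,\partial_{y_l^0}F=\frac{u_l^j\xi_l^j\phi'(y_l^0)+c_j(1-t_l^2)-z_l}m\ge\frac{1-t_l^2-z_l}m .$$

Here we used (9) and $\phi'\ge\tanh'$, which holds because $\Lambda\ge1$. By (14), $\|\nabla_{y^0}F\|_1\ge1/30$.

For any address, $m|\partial_{y^0_l}F|\ge|y_l^0|-3-\bar c$. So if $\|y^0\|_1\ge(\bar c+4)m$, then $\|\nabla_{y^0}F\|_1\ge1$.

Finally, suppose that $|a-j|>1/4$ and $\|y^0\|_1<(\bar c+4)m$. By (12), $\partial_aG_\varnothing=\Phi_j'(a)$. Therefore

$$|\partial_aF|\ge M\tanh(1/4)-3\|\psi'\|_\infty(\bar c+4)=1.\qquad\blacksquare$$

The third lemma shows that matching the whole spine is expensive.

**Lemma 3.** *Let a randomized algorithm make $N<2^{K-28}n$ queries to $F_1,\dots,F_n$. The probability that every spine node has overlap at least $1/4$ at its output is at most $n\,2^{2K+1}\exp(-m/(2^{12}K))$.*

**Proof** Fix the algorithm's random seed, and regard its output as point number $N+1$. Put $n_0=2^{-27}n$.

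*An auxiliary run.* At time $t$, call leaf $j$ *released* if at least $n_0$ of the first $t-1$ points satisfy $|a-j|<1/2$. Call an internal node released if all its prerequisites are released. The released set grows with $t$. The auxiliary oracle answers each query using (8), with $o_v$ replaced by the constant $0$ for every unreleased $v$.

Let $\mathcal E_{t,v}$ be the event that, in the auxiliary run, $v$ is unreleased at time $t$ and its true overlap at point $t$ is at least $1/16$. Suppose that none of these events occurs. Near each query, every unreleased node then has $\theta_v=H(o_v)=0$. Every unreleased internal node also has $\pi_v=0$, since it has an unreleased prerequisite. The replacements thus change neither values nor gradients, and the auxiliary and true runs coincide.

*Internal nodes.* Let $v$ have height $k\ge1$. Consider the variant of the auxiliary run in which $o_v$ is replaced by $0$ at all times. Its points are independent of $u^v$. It agrees with the auxiliary run through point $t$ whenever $v$ is unreleased at time $t$. Hoeffding's inequality therefore gives $\Pr(\mathcal E_{t,v})\le e^{-m_k/2^9}$.

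*Leaves.* Fix all data except $(u^j,\omega^j)$. While $j$ is unreleased, an answer depends on these data through at most one sign $\omega_i^j$, and only if $|a-j|<1/2$. Hence there is a decision tree, reading fewer than $n_0$ distinct signs, that determines whether $j$ is unreleased at time $t$ and, if so, determines point $t$.

Let $\mathbb Q$ be the law under which $u^j$ and all signs $\omega^j_i$ are independent and uniform. Hoeffding's inequality gives $\mathbb Q(\mathcal E_{t,j})\le e^{-m/2^9}$.

Let $\mathbb P_0$ be our law before conditioning on (9). For the key and the signs read by the tree, the density of $\mathbb P_0$ relative to $\mathbb Q$ is

$$Z=\prod_{i\text{ read}}\big(1+\beta u^j_{l(i)}\omega_i^j\big),\qquad\text{where } i\in I_{l(i)}.$$

Under $\mathbb Q$, each new factor has conditional second moment $1+\beta^2$. Hence $\mathbb E_{\mathbb Q}Z^2\le e^{\beta^2n_0}\le e^{m/2^{10}}$, where we used $n/B\le2m$. By Cauchy–Schwarz, $\mathbb P_0(\mathcal E_{t,j})\le e^{-m/2^{11}}$. Conditioning on (9) multiplies this by at most $e^{m/2^{13}}$. So $\Pr(\mathcal E_{t,j})\le e^{-m/2^{12}}$.

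*Counting released leaves.* Set $N_0=1$ and $N_k=\sum_{l=\underline k}^{k-1}N_l$. By induction, a released node of height $k\ge1$ has at least $N_k$ released leaves in its left subtree. Indeed, the left subtrees of its internal prerequisites are disjoint, and none of them contains a leaf prerequisite of the node.

For the same reason, releasing the whole spine requires at least $\Sigma_K$ released leaves, where $\Sigma_k=\sum_{l\le k}N_l$ and $\Sigma_{-1}=0$. The recursion $\Sigma_k=2\Sigma_{k-1}-\Sigma_{\underline k-1}$ first gives $\Sigma_k\le2^k$. Hence $\Sigma_{\underline k-1}\le2^{3k/4-4}$, and

$$2^{-K}\Sigma_K\ge1-\sum_{k\ge1}2^{-k/4-4}\ge\tfrac12 .$$

Each query counts toward at most one leaf, and $N<n_02^{K-1}$. So some spine node is unreleased at time $N+1$. Unless some $\mathcal E_{t,v}$ occurs, its overlap at the true output is below $1/16$. A union bound over at most $n2^K$ times and $2^{K+1}$ nodes, together with (6), completes the proof. ■

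### 4.3 Complexity Analysis

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Let $\gamma\in[0,1]$, $r\in[2,\infty]$, $\kappa\ge2$ and $\mu\ge C\log^2(nd\kappa)$. Then, under Assumptions 1 and 2,*

$$\mathcal N\ge c\,(n+\Gamma\kappa).$$

**Proof** *The term $n$.* This part is standard. Draw $I\in[n]$ and $\varsigma\in\{\pm1\}$ uniformly, and let

$$f_i(w)=\tfrac L2w_1^2-2n\varepsilon\varsigma\,\mathbf 1\{i=I\}\,w_1 .$$

The gap is $2\varepsilon^2/L\le\Delta$, and the two signs have disjoint sets of $\varepsilon$-stationary points. Until $I$ is queried, the answers are those of $\frac L2w_1^2$. So $N$ queries succeed with probability at most $1/2+N/n$. Thus $\mathcal N\ge n/6$.

*Embedding the registers.* Take $m=\lfloor2^{-16}\mu\rfloor$. The height $K$ will be chosen below. Set

$$(b,b_a,\lambda)=\begin{cases}\big(\lfloor d/(6m)\rfloor,\ bm,\ 1\big),&r\le p,\\[2pt] \big(1,\ 1,\ m^{1/p-1/r}\big),&r>p,\end{cases}\qquad \Lambda=\lambda m^{1/r}.$$

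By (6), we can choose disjoint subsets $U_a$ and $U_{k,l}$ of $[d]$, of sizes $b_a$ and $b$ respectively. Write $[w]_U=|U|^{-1/s}\sum_{i\in U}w_i$. By Hölder's inequality, $|[w]_U|$ is at most the $\ell_r$ norm of $w$ on $U$. Define $\tilde F_i(w)$ by substituting

$$a=[w]_{U_a}/\lambda,\qquad y_l^k=m_k^{1/r}\,[w]_{U_{k,l}}/D_k\tag{15}$$

into $F_i$, and let $\tilde F$ be the average. We use two quantities that do not depend on $K$:

$$L_0=\sqrt n\,m^{1/r-1/2}/\lambda,\qquad g_0=(bm)^{1/r-1/p}=b_a^{1/r-1/p}/\lambda .$$

We have $L_0\ge1$. For $r\le p$, this follows from $m\le n$. For $r>p$, it follows from $m\le n^\nu$, since

$$L_0=\sqrt n\,m^{-(1/2+1/p-2/r)}\ge\sqrt n\,m^{-1/(2\nu)}.$$

*Smoothness.* Since $r\ge2$, the map (15) sends an $\ell_r$ unit vector to a direction with

$$|h_a|\le1/\lambda\le1,\qquad \|h^k\|_2\le\sqrt{m_k}/D_k,\qquad |h_l^0|\le m^{1/r}.$$

Lemma 1 bounds the second derivative of $F^{\rm c}$ along this direction. For the table term in (8), use $|\phi|\le\Lambda$, $|\phi'|\le1$ and $|\phi''|\le1/\Lambda$. Its second derivative has magnitude at most

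$$C\rho\Big(\frac\Lambda{\lambda^2}+\frac{m^{1/r}}\lambda+\frac{m^{2/r}}\Lambda\Big)\le 3CL_0 .$$

By polarization, each $\tilde F_i$ satisfies Assumption 1 with constant $C_1L_0$, for a universal $C_1\ge1$.

*Gradient size.* Suppose that some spine node has overlap below $1/4$, and apply Lemma 2. If $|\partial_aF|\ge1$, the coordinates in $U_a$ give $\|\nabla\tilde F\|_q\ge g_0$. Otherwise some register $k$ gives

$$\|\nabla\tilde F\|_q\ge\frac{m_k^{1/r}b^{1/r-1/p}}{D_k}\,\|\nabla_{y^k}F\|_q\ge\frac{A_k}{30D_k}(bm_k)^{1/r-1/p}\ge\frac{2^{k/12}}{30\max\{k,1\}}\,g_0 .$$

We used $\|\cdot\|_q\ge m_k^{-1/p}\|\cdot\|_1$, then (6) and $|1/r-1/p|\le1/2$. In both cases $\|\nabla\tilde F\|_q>c_1g_0$, for a universal $c_1\in(0,1]$.

*Scaling.* Define

$$f_i(w)=\frac{L\zeta^2}{C_1L_0}\,\tilde F_i(w/\zeta),\qquad \zeta=\frac{C_1L_0\,\varepsilon}{c_1g_0L}.$$

These functions satisfy Assumption 1. Moreover, $\|\nabla f\|_q>\varepsilon$ unless all spine overlaps are at least $1/4$. Let $C_2\ge1$ be the gap constant in Lemma 1. The gap of $f$ is at most $2^K\Delta/X$, where

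$$X=\frac{c_1^2}{C_1C_2}\cdot\frac{g_0^2}{L_0}\,\kappa\le d\kappa .$$

Direct substitution gives

$$\frac{ng_0^2}{L_0}=\begin{cases}\sqrt n\,m^{1/2-1/r}(bm)^{2/r-2/p},&r\le p,\\[2pt] \sqrt n\,m^{1/2-1/p},&r>p.\end{cases}$$

We have $m\ge2^{-17}\mu$, and $bm\ge d/12$ in the first case. Hence $nX\ge c\,\Gamma\kappa$.

If $X<2$, the bound $\mathcal N\ge n/6$ proves the theorem. Otherwise take $K=\lfloor\log_2X\rfloor$, so that Assumption 2 holds. Since $K\le\log_2(d\kappa)$, the hypothesis on $\mu$, with $C$ large enough, ensures that $K\le m$ and that the probability in Lemma 3 is at most $1/3$. A query to $f_i$ can be simulated by one query to $F_i$. Therefore

$$\mathcal N\ge2^{K-28}n\ge2^{-29}nX\ge c\,\Gamma\kappa .$$

Combining this with $\mathcal N\ge n/6$ completes the proof. ■

**Remark 2:** Yang (2023) also assumes that the gradient variance is at most $\hat\sigma^2$. For $r=2$, our instances satisfy this with $\hat\sigma^2=O(n\varepsilon^2)$. The quadratic instance has variance at most $4n\varepsilon^2$. In the main instance, the table term of $\tilde F_i$ has Euclidean gradient norm at most $C\rho\sqrt m\le C\sqrt n$, and scaling multiplies it by $\varepsilon/(c_1g_0)\le C\varepsilon$. We make no claim for smaller variance bounds.

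## 5. Comparison with Related Algorithms

The first three comparisons assume the hypotheses of Theorem 2.

- **PB-SVRGE.** For $r=2$, the optimal complexity is $\Theta(n+\sqrt n\,d_\gamma\kappa)$. Yang (2023) uses the accuracy parameter for a squared gradient norm and suppresses the gap and the variance. In our normalization, with the gap restored, the stated bound reads $O(n+d_\gamma^2\kappa^2)$. This has the optimal order exactly when $d_\gamma\kappa=O(\sqrt n)$. Beyond that range it can be improved by a factor of order $d_\gamma\kappa/\sqrt n$, and by no more. In particular, one power of $d_\gamma$ is unavoidable.

- **Sign methods.** For $\gamma=0$ and $r=2$, Jiang et al. (2024) obtain $O(n+d\sqrt n\,\varepsilon^{-2})$. Theorem 2 shows that the dependence on $n$, $d$ and $\varepsilon$ is optimal.

- **Analyses in one norm.** Let $0<\gamma<1$ and $d\ge n$. An analysis that uses only the $\ell_p$ smoothness implied by Assumption 1 cannot beat $n+n^{1/(1+\gamma)}\kappa$. This loses nothing for $p\le r\le2p$, but its second term loses a power of $n$ for $r>2p$. For example, at $\gamma=1/3$ and $r=\infty$ it gives $n+n^{3/4}\kappa$, whereas Algorithm 1 attains the optimal $n+n^{2/3}\kappa$.

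- **A single function.** Zhou et al. (2026) prove a randomized $\Omega(\kappa)$ bound on Euclidean $\mathbb R^7$ for large $\kappa$. By equivalence of norms on $\mathbb R^7$ and Theorem 1, the complexity for $n=1$, $d\ge7$ and large $\kappa$ is $\Theta(\kappa)$ for every $r\ge p$. The transition at $r=2p$ is therefore an effect of the finite-sum structure.

## 6. Conclusion

We determined the oracle complexity of $\ell_{1+\gamma}$-stationarity for finite sums of $\ell_r$-smooth functions, for $\gamma\in[0,1]$ and $r\ge2$. The lower bound requires $\kappa\ge2$ and that $n$ and $d$ exceed polylogarithmic thresholds. Under Euclidean smoothness, one power of the dimension factor in Powerball analyses is necessary. For $0<\gamma<1$, $d\ge n$ and $r>2p$, combining sparse and dense Powerball steps lowers the exponent of $n$, and the resulting exponent is optimal. Our lower bound does not cover $n$ or $d$ below the thresholds, and our algorithm requires knowledge of $L$, $\Delta$ and $r$.

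## References

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

E. Chzhen and S. Schechtman. SignSVRG: fixing SignSGD via variance reduction. arXiv:2305.13187, 2023.

M. Elibol, L. Lei, and M. I. Jordan. Variance reduction with sparse gradients. arXiv:2001.09623, 2020.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *Advances in Neural Information Processing Systems*, 2018.

W. Jiang, S. Yang, W. Yang, and L. Zhang. Efficient sign-based optimization: Accelerating convergence via variance reduction. In *Advances in Neural Information Processing Systems*, 2024.

L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *International Conference on Machine Learning*, 2017.

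W. Ou, A. Paudice, and X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2027.

Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36(1):299–303, 1965.

Z. Yang. Improved powered stochastic optimization algorithms for large-scale machine learning. *Journal of Machine Learning Research*, 24:1–29, 2023.

Y. Yuan, M. Li, J. Liu, and C. Tomlin. On the Powerball method: Variants of descent methods for accelerated optimization. *IEEE Control Systems Letters*, 3(3):601–606, 2019.

B. Zhou, J. Liu, W. Sun, R. Chen, C. J. Tomlin, and Y. Yuan. pbSGD: Powered stochastic gradient descent methods for accelerated non-convex optimization. In *International Joint Conference on Artificial Intelligence*, 2020.

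D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. arXiv:1901.11224, 2019.

H. Zhou, C. Liu, and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.
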